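# The Capacity of Score-Guided Proximal Projection: A Sharp Ceiling for Rectified Flow Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

Guided Rectified Flow (RF) samplers restore an image from a noisy reference, and one expects them to tell more images apart as the noise decreases. We show that the Score-Guided Proximal Projection (SGPP) sampler of Bansal and Scott instead meets a ceiling. Let the data be $e^{\alpha D}$ Gaussian points in $\mathbb R^D$, let the score be exact, and let the reference be a noisy copy of one point. The true posterior identifies that point up to the Shannon capacity, which grows without bound as the noise vanishes. We prove that SGPP misses it, with probability tending to one as $D\to\infty$, whenever

$$\alpha\ \ge\ \alpha_\star=\frac{e^2-2}{e^2-1}\approx0.8435 .$$

This holds for every fixed proximal variance and every noise level, including a noiseless reference. The constant is sharp. The ceiling comes from the weight that Bayes' rule suggests for the guidance term: with any larger weight, the sampler reaches rates within an additive constant of the Shannon capacity at low noise.

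## 1 Introduction

Rectified Flow models (Liu et al., 2022) can serve as priors for image recovery without retraining. SGPP (Bansal & Scott, 2026) adds to the score a linear pull toward the reference, whose strength is set by a proximal variance. The method needs no Jacobian. Its authors present the stochastic version as a posterior sampler, and a small proximal variance as the way to preserve the identity of the input. Their derivation applies to the true likelihood of the noisy state, but the sampler substitutes a Gaussian surrogate. How much identity preservation survives the substitution? Two lines of work bear on this question.

**Bias of Guided Samplers:** Approximate guidance is known to be biased, and there are exact representations and numerical studies of the bias (Porteous et al., 2026; Burns & Fridovich-Keil, 2026). These do not determine how many images a sampler can distinguish.

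**Collapse onto Training Data:** With the exact score of exponentially many points, the reverse process commits to one point at a sharp time (Biroli et al., 2024). That analysis uses the fact that the unguided process reverses a noising process. The SGPP process lacks this description.

In this work, we follow the guided process through its collapse and determine which point it selects.

- **A Sharp Ceiling:** At $\alpha_\star$ nats (about 1.22 bits) per dimension or more, no fixed proximal variance recovers the source image. Below $\alpha_\star$, recovery succeeds at low noise (Theorem 3.5).
- **A Critical Guidance Weight:** Multiplying the guidance by any $\gamma>1$ removes the ceiling (Theorem 4.1).

The failure involves no score error and no discretization. It also occurs in a problem where exact posterior sampling from the same score is easy (Section 5).

## 2 Preliminaries and Notation

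**The Sampler.** Let $p_t$ be the law of $(1-t)x_0+tZ$, where $x_0\sim p_{data}$ and $Z\sim\mathcal N(0,I)$. For a proximal variance $\sigma^2>0$ and a weight $\gamma\ge1$, consider

$$dx_t=\Big(-\frac{x_t}{1-t}-\frac{2t}{1-t}\Big[\nabla\log p_t(x_t)-\gamma\,\frac{x_t-(1-t)x_{\rm ref}}{(1-t)^2\sigma^2+t^2}\Big]\Big)dt+\sqrt{\frac{2t}{1-t}}\,dB_t, \tag{1}$$

with $t$ decreasing to $0$. The **SGPP sampler** is the case $\gamma=1$ (Bansal & Scott, 2026, Eq. 4, where $\sigma$ is written $\sigma_p$). We start from $(1-t_0)x_{\rm ref}+t_0Z$, where $t_0=t_0(D)<1$ is any sequence tending to $1$.

**Rescaling.** Let $p_{data}$ be uniform on $\sqrt D z_1,\dots,\sqrt D z_N$. Put

$$u=\frac{t^2}{(1-t)^2},\quad w=1+u,\quad v=\sigma^2+u,\quad X_u=\frac{x_t}{(1-t)\sqrt D},\quad y=\frac{x_{\rm ref}}{\sqrt D}.$$

We write $ds=-du$, and a dot denotes $d/ds$. Then (1) becomes

$$dX=\Big(\frac{m_u(X)-X}{u}+g\Big)ds+\frac{dW}{\sqrt D},\qquad g=\gamma\,\frac{y-X}{v}. \tag{2}$$

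Here $W$ is a standard Brownian motion and $m_u(x)=\sum_i\omega_iz_i$, with probability weights $\omega_i\propto e^{-D|x-z_i|^2/2u}$.

**Asymptotics.** We let $D\to\infty$ with all other parameters fixed. "With high probability" (w.h.p.) means with probability tending to one. The symbol $o(1)$ denotes convergence to zero in probability, uniformly over the stated range. Constants $c,C>0$ do not depend on $D$.

## 3 Capacity Framework: A Race Between Two Exponents

### 3.1 The Recovery Problem

**Assumption 3.1 (Random Data).** The points $z_1,\dots,z_N$ and a vector $\xi$ are independent $\mathcal N(0,I/D)$, with $N=\lceil e^{\alpha D}\rceil$ and $\alpha>0$. The reference is $y=z_1+\nu\xi$, where $\nu\ge0$.

We assume this throughout, and say that the sampler **recovers** the source if $X_u\to z_1$ as $u\to0$. The likelihood assumed by SGPP is correct when $\nu=\sigma$.

Let $\bar X$ solve (2), with the same start and noise, but with $m_u(x)$ replaced by the Gaussian denoiser $x/w$. This equation is linear. Its solution is $a(u)y$, plus independent centred Gaussian noise of squared norm $b(u)$, up to $o(1)$ errors, where

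$$1-a=\int_0^\infty\frac{w}{(w+r)^2}\Big(\frac v{v+r}\Big)^{\gamma}dr,\qquad b=\int_0^\infty\Big(\frac w{w+r}\Big)^2\Big(\frac v{v+r}\Big)^{2\gamma}dr. \tag{3}$$

Thus $|\bar X_u|^2\to q=a^2(1+\nu^2)+b$ and $|\bar X_u-z_1|^2\to n=(1-a)^2+a^2\nu^2+b$. Define

$$L(u)=\frac12\Big[\log\frac wu+\frac qw-\frac nu\Big],\qquad K(u)=\frac12\Big[\log\frac wu-\frac1w+\frac q{w^2}\Big]. \tag{4}$$

Early in the trajectory, the source has weight about $e^{D(L-\alpha)}$, and the remaining weight is spread over about $e^{D(\alpha-K)}$ other points. The source takes over when $L$ reaches $\alpha$. The supply of other points runs out when $K$ reaches $\alpha$. Accordingly, set

$$u_L=\sup\{u:L(u)\ge\alpha\},\qquad u_K=\sup\{u:K(u)\ge\alpha\},$$

with $\sup\emptyset=0$. Both are finite because $K,L\to0$ at infinity, and $u_K>0$ because $K\to\infty$ at zero.

### 3.2 The Outcome of the Race

**Proposition 3.2 (Gaussian Phase).** *On compact subsets of $[\max(u_K,u_L),\infty)$, we have $X_u=\bar X_u+o(1)$.*

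If $K$ arrives first, the sampler commits to another point, and the guidance never undoes that choice.

**Proposition 3.3 (Capture by a Wrong Point).** *Let $\gamma=1$ and $1+\nu^2\le\frac43(1+\sigma^2)$. If $u_K>u_L$, then w.h.p. $X_u$ converges to a point $z_J$ with $|z_J-z_1|^2\ge e^{-2\alpha-1}$.*

The opposite order gives recovery.

**Proposition 3.4 (Capture by the Source).** *Let $\gamma=1$ and $\nu\le\sigma$. If $u_L>u_K$ and $\dot L(u_L)>0$, then w.h.p. the sampler recovers the source.*

It remains to compare the exponents. At $\sigma=\nu=0$ and $\gamma=1$ their difference factors, and its only zero is $u=1/(e^2-1)$.

**Theorem 3.5 (Capacity Ceiling).** *Let $\gamma=1$ and $\alpha_\star=(e^2-2)/(e^2-1)$.*

1. **Failure:** *If $\alpha\ge\alpha_\star$, then for every $\sigma>0$ and $\nu\ge0$ the probability of recovery tends to zero. If also $\nu^2\le1/3$, then w.h.p. the output has squared error at least $e^{-2\alpha-1}$ per coordinate.*
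2. **Sharpness:** *If $\alpha<\alpha_\star$, there is $\sigma_0>0$ such that recovery holds w.h.p. whenever $\nu\le\sigma\le\sigma_0$.*
3. **Separation from the posterior:** *If $\nu=\sigma$ and $\alpha_\star\le\alpha<\frac12\log(1+\sigma^{-2})$, then the total variation distance between the output law and the posterior, given the data and reference, tends to one in probability.*

The interval in part 3 is nonempty for $\sigma\le0.47$. At the values $\sigma=0.2$ and $\sigma=0.01$ used by Bansal and Scott, its upper end is $1.63$ and $4.61$ nats, respectively. The error in part 1 does not shrink with $\sigma$ or $\nu$.

The theorem concerns the sampler (1) with guidance active throughout and $\sigma$ fixed as $D\to\infty$. We make no claim about the deterministic SGPP update, early stopping, or learned scores.

## 4 From Saturation to Shannon Scaling

For $\sigma^2\ll u\ll1$ and $\nu\le\sigma$, (3) gives $n\approx u/(2\gamma-1)$. The competing points lie at squared distance about $u$ from the trajectory. At $\gamma=1$, therefore, the source is no closer than its competitors to leading order, and lower-order terms decide the race. Any additional weight breaks the tie.

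**Theorem 4.1 (Over-Weighted Guidance).** *For each $\gamma>1$ there is $C_\gamma>0$ such that recovery holds w.h.p. whenever $\nu\le\sigma$ and*

$$C_\gamma\le\alpha\le\log(1/\sigma)-C_\gamma .$$

The upper end is within an additive constant of the Shannon capacity $\frac12\log(1+\sigma^{-2})$. This gives one theoretical reason to use weights above one, as Meng & Kabashima (2022) do empirically with the same surrogate.

## 5 Connection to Hard Guidance

The ceiling is not a necessary cost of avoiding Jacobians. In (1), take $\gamma=1$, replace the denominator $(1-t)^2\sigma^2+t^2$ by $t^2-(1-t)^2\sigma^2$, and switch the guidance off at $t=\sigma/(1+\sigma)$. The guidance in (2) becomes $(y-X)/(u-\sigma^2)$.

This is a Brownian bridge drift. Since $m_u$ is bounded, it forces $X_{\sigma^2}=y$. The unguided reverse process started there ends at $z_i$ with probability proportional to $e^{-D|y-z_i|^2/2\sigma^2}$, which is exactly the posterior. This last fact is standard (see Bruna & Han, 2024), and we include it only as a benchmark. Hard guidance stopped at the right time attains the Shannon capacity, while the soft guidance of SGPP saturates at $\alpha_\star$.

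## A Related Works

**Jacobian-Free Guidance and Its Bias.** The surrogate in (1) is the denoising case of the pseudo-likelihood of Meng & Kabashima (2022). A similar annealed likelihood appears in Jalal et al. (2021). Porteous et al. (2026) represent the bias of surrogate-based samplers by a Feynman–Kac formula, and Burns & Fridovich-Keil (2026) study their failure modes using finite-sample priors. We know of no earlier sharp recovery threshold for this sampler.

**Random Energy Models.** The free energy $F$ below is that of a random energy model (Derrida, 1981). The closest earlier work is Lucibello & Mézard (2024), on retrieval in dense associative memories, and Biroli et al. (2024), on the collapse of unguided diffusion; see also Hunt et al. (2026). The data model and the condensation picture come from that literature. Here the guided trajectory depends on the data, so we need estimates that are uniform in space, together with a proof that a single point is selected. The uniform estimate uses the counting argument of list decoding (Elias, 1957). The equation for the weights is that of stochastic localization (Eldan, 2013) with an added drift.

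**Lower Bounds.** Gupta et al. (2024) prove computational hardness of posterior sampling under general linear measurements. Xun & Price (2026) use random codebooks and inexact scores to bound query complexity. Our obstruction concerns one sampler and holds for plain denoising with exact scores.

## B Background on the Random Landscape

A union bound gives a constant $R_0$ with $\max_i|z_i|\le R_0$ w.h.p. We use this throughout.

The noise in each linear equation below is $D^{-1/2}$ times a vector of i.i.d. continuous Gaussian processes. On compact intervals its norm, and its inner products with independent bounded vectors, converge uniformly. Its paths are equicontinuous in probability, uniformly in $D$. Hence a bound on an exponent that holds w.h.p. at each time holds at all times after an arbitrarily small loss. We call this the *grid argument*.

### B.1 The Free Energy

For $r>0$, define

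$$c_r(x)=\frac12\log\Big(1+\frac1r\Big)+\frac{|x|^2}{2(1+r)},\qquad \ell_r(x,z)=c_r(x)-\frac{|x-z|^2}{2r},$$

$$f_u(x)=\frac1D\log\frac1N\sum_ie^{D\ell_u(x,z_i)}.$$

The function $e^{D\ell_r(x,\cdot)}$ is the density of $Q_{r,x}=\mathcal N\big(\frac x{1+r},\frac{r}{(1+r)D}I\big)$ relative to $\mathcal N(0,I/D)$. In particular, it has mean one. Under $Q_{r,x}$, the means of $|x-z|^2$ and $\ell_r$ are

$$d_r(x)=\frac r{1+r}+\frac{r^2|x|^2}{(1+r)^2},\qquad K_r(x)=c_r(x)-\frac{d_r(x)}{2r}.$$

Note that $K_u(\bar X_u)\to K(u)$ and $\ell_u(\bar X_u,z_1)\to L(u)$.

As $r$ increases, $K_r(x)$ falls from $\infty$ to $0$ with negative derivative. Let $\tau=\tau(x)$ solve $K_\tau(x)=\alpha$. Since $\partial_rc_r=-d_r/2r^2$ and $d_r$ is increasing,

$$E_u(x):=c_u-\frac{d_\tau}{2u}-\alpha=-\int_u^\tau\frac{d_\tau-d_r}{2r^2}\,dr<0\qquad(u\ne\tau).$$

Set $F_u(x)=E_u(x)\mathbf 1\{u<\tau\}$. As a function of $(u,|x|^2)$, it has locally Lipschitz first derivatives. Write $F'$ for its derivative in $|x|^2$.

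We have $d_\tau=2\tau(c_\tau-\alpha)$, and $\partial_r[r(c_r-\alpha)]=K_r-\alpha$ vanishes at $\tau$. So the total derivative of $d_\tau$ in $|x|^2$ is $\tau/(1+\tau)$. Substitution gives

$$F'=-\frac{(\tau-u)_+}{2uw(1+\tau)},\qquad -\partial_uF-\frac xw\cdot\nabla F+F'+\frac12|\nabla F|^2=-\frac{(\tau-u)_+}{2u^2(1+\tau)}. \tag{5}$$

**Lemma B.1 (Uniform Approximation).** *For all $R>1$ and $\epsilon>0$ there is $\delta>0$ such that w.h.p., simultaneously for all $|x|\le R$ and $u\in[1/R,R]$:*

1. *$f\ge F-\epsilon$;*
2. *if $\max_i\omega_i\le\delta$, then $|f-F|+|\nabla f-\nabla F|\le\epsilon$.*

*The same holds with $z_1$ removed from the data.*

*Proof.* Fix a small $\eta$. Take an $\eta$-net of the domain with $R$ replaced by $R+1$. It has at most $e^{C_\eta D}$ points. The functions $F$ and $\ell_u(x,z_i)$ are $C$-Lipschitz there, so bounds on the net extend with error $C\eta$.

*Lower bound.* At a net point, let $r=\max(u,\tau+\eta)$, so that $K_r\le\alpha-c\eta$. The shell $\big||x-z|^2-d_r\big|\le\eta^2$ has $Q_{r,x}$-probability at least $1/2$. Its prior probability is therefore at least $\frac12e^{-D(K_r+C\eta^2)}$.

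The number of data points in the shell is binomial with exponentially large mean. It exceeds half its mean except with doubly exponentially small probability. Hence, on the whole net,

$$f\ge-K_r+c_u-d_r/2u-C\eta^2-o(1)\ge F-C\eta .$$

*Upper bound after deleting a few points.* Now let $r=\max(u,\tau)$ and $V_i=e^{D\ell_r(x,z_i)}/N$, so that $\sum_i\mathbb EV_i=1$. The set $\mathcal J=\{i:V_i>e^{\eta D}\}$ has at least $k$ elements with probability at most $e^{-k\eta D}$. Fix $k>C_\eta/\eta$. By Chernoff's bound, $\sum_{i\notin\mathcal J}V_i\le e^{2\eta D}$ except with probability $\exp(2-e^{\eta D})$. Both estimates survive a union bound over the net.

Let $f^{\mathcal J}$ be $f$ with the terms in $\mathcal J$ deleted. The inequality $\sum h_i^{r/u}\le(\sum h_i)^{r/u}$ for $h_i\ge0$ gives

$$f^{\mathcal J}\le c_u-\alpha+\frac ru(\alpha-c_r+2\eta)+o(1)\le F+C\eta .$$

So every point of the domain has a set $\mathcal J$ of size at most $k$ satisfying this bound.

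*Small weights.* Suppose $\max_i\omega_i\le\eta/k$ at $x$. Any $k$ points carry weight at most $\eta$, so $|f-F|\le C\eta$ at $x$.

For a unit vector $h$, put $x'=x+\sqrt\eta\,h$ and take the set $\mathcal J$ of $x'$. Each $\ell_u(\cdot,z_i)$ is quadratic, with bounded gradient and Hessian. Jensen's inequality for the weights at $x$, conditioned on $\mathcal J^c$, gives

$$f^{\mathcal J}(x')\ge f(x)+\sqrt\eta\,h\cdot\nabla f(x)-C\eta .$$

On the other hand, $f^{\mathcal J}(x')\le F(x)+\sqrt\eta\,h\cdot\nabla F(x)+C\eta$. Hence $|\nabla f-\nabla F|\le C\sqrt\eta$. ∎

### B.2 Dynamics

The drift in (2) equals $-X/w+g+\nabla f$. Both $\ell_u(\cdot,z)$ and $f$ solve

$$-\partial_u\phi-\frac xw\cdot\nabla\phi+\frac{\Delta\phi}{2D}+\frac12|\nabla\phi|^2=0 .$$

For $\ell$ this is a direct computation. It passes to $f$ because the equation is linear in $e^{D\phi}$. With $P=(z_1-X/w)/u$ and $S_i=(z_i-m_u(X))/u$, Itô's formula gives

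$$d\ell_u(X,z_1)=\big[(g+\nabla f)\cdot P-\tfrac12|P|^2\big]ds+D^{-1/2}P\cdot dW, \tag{6}$$

$$df=\big[g\cdot\nabla f+\tfrac12|\nabla f|^2\big]ds+D^{-1/2}\nabla f\cdot dW, \tag{7}$$

$$d\omega_i=\omega_iS_i\cdot\big(Dg\,ds+\sqrt D\,dW\big). \tag{8}$$

While $(u,X)$ stays in a domain of the kind in Lemma B.1, the martingale terms in (6) and (7) are $o(1)$.

Given a level $u_0$, let $Y^j$ solve (2) for $u\le u_0$ with $m\equiv z_j$ and $Y^j_{u_0}=\bar X_{u_0}$. With $\lambda_u=1/(uv^\gamma)$,

$$Y^j_u=\rho\bar X_{u_0}+Az_j+By+G_u, \tag{9}$$

$$\rho=\frac{\lambda_{u_0}}{\lambda_u},\qquad A=\int_u^{u_0}\frac{\lambda_r}{\lambda_u}\frac{dr}r,\qquad B=\int_u^{u_0}\frac{\lambda_r}{\lambda_u}\frac{\gamma\,dr}{\sigma^2+r}.$$

Here $\rho+A+B=1$. The Gaussian noise $G$ is independent of the data, $\xi$ and $\bar X_{u_0}$, and $|G_u|^2\to\Gamma=\int_u^{u_0}(\lambda_r/\lambda_u)^2dr$. Because $\sigma>0$, all these terms extend continuously to $u=0$, where $A=1$ and $Y_0^j=z_j$. For $u\le u'\le u_0$,

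$$X_u-Y_u^j=\frac{\lambda_{u'}}{\lambda_u}(X_{u'}-Y^j_{u'})+\int_u^{u'}\frac{\lambda_r}{\lambda_u}\big(m_r(X_r)-z_j\big)\frac{dr}r. \tag{10}$$

**Lemma B.2 (Lock-In).** *Fix $c>0$ and let $D$ be large. Suppose that for each $u\in(0,u']$ there is $r\ge\max(u,c)$ with*

$$\sum_{i\ne j}e^{D[\ell_r(Y_u^j,z_i)-\ell_r(Y_u^j,z_j)]}\le e^{-cD}.$$

*If $|X_{u'}-Y^j_{u'}|\le c':=c^2/(8R_0)$, then $X_u\to z_j$.*

*Proof.* Each bracket is affine in the position, with slope at most $2R_0/c$. While $|X-Y^j|\le2c'$, the same sum evaluated at $X_u$ is thus at most $e^{-cD/2}$. Raising its terms to the power $r/u$ gives

$$|m_u(X_u)-z_j|\le2R_0\exp\big(-\tfrac12cD\max(1,c/u)\big).$$

By (10), the distance $|X-Y^j|$ never reaches $2c'$, and it tends to zero as $u\to0$. ∎

## C Proof of Proposition 3.2

By variation of constants, $X_u$ is a convex combination of $y$ and values of $m$, plus Gaussian noise of mean squared norm at most $u$. Also $b\le w$. So $|X_u|,|\bar X_u|\le C_0\sqrt w$ w.h.p. on each compact subinterval of $(0,\infty)$, with $C_0$ independent of the interval. Moreover,

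$$\frac d{ds}(X-\bar X)=-\Big(\frac1w+\frac\gamma v\Big)(X-\bar X)+\nabla f, \tag{11}$$

and the right side is bounded on such intervals.

**High noise.** Take $U_1$ large. If $u\ge U_1$ and $|x|\le C_0\sqrt w$, then $|\ell_u(x,z_i)-\ell_u(x,z_j)|\le C/\sqrt u\le\alpha/2$ and $K_u(x)<\alpha$. All weights are then at most $e^{-\alpha D/2}$, and $\nabla F=0$.

Lemma B.1 gives $\nabla f=o(1)$ along $X$ on $[U_1,U_2]$, for any fixed $U_2$. By (11),

$$|X_{U_1}-\bar X_{U_1}|\le 2C_0(1+U_1)/\sqrt{1+U_2}+o(1).$$

Since $U_2$ is arbitrary, the left side is $o(1)$.

**A tube around $\bar X$.** Fix $u_1\in(u_K,U_1)$. On $[u_1,U_1]$ we have $\tau(\bar X_u)\le u-c$ w.h.p. The path $\bar X$ is independent of $z_2,\dots,z_N$. Markov's inequality at level $\tau$ and the grid argument give $\max_{i\ge2}\ell_\tau(\bar X_u,z_i)\le\alpha+o(1)$. Equivalently, $|\bar X_u-z_i|^2\ge d_\tau-o(1)$ for all $i\ge2$. Therefore

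$$\max_{i\ge2}\ell_u(\bar X_u,z_i)-\alpha\le E_u(\bar X_u)+o(1)\le-c .$$

With smaller constants, these strict inequalities persist in a tube of fixed radius around $\bar X$. In that tube $F$ and $\nabla F$ vanish.

Apply Lemma B.1 with $z_1$ removed. Part 1 shows that the weights of the reduced data are exponentially small in the tube. Part 2 then shows that its free energy and gradient are $o(1)$. Restoring $z_1$, we obtain, uniformly in the tube,

$$\nabla f=\omega_1\frac{z_1-x/w}u+o(1),\qquad \frac1D\log\frac{\omega_1}{1-\omega_1}=\ell_u(x,z_1)-\alpha+o(1). \tag{12}$$

**Conclusion.** If also $u_1>u_L$, then $\omega_1=o(1)$ in a smaller tube. By (11), $X$ stays in it and $X=\bar X+o(1)$ on $[u_1,U_1]$. The right side of (11) is bounded, so we may let $u_1$ decrease to $\max(u_K,u_L)$. ∎

## D Proof of Proposition 3.3

Write $\hat x=\bar X_{u_K}$, $w_K=1+u_K$, $v_K=\sigma^2+u_K$ and $\zeta_i=z_i-\hat x/w_K$. Take $u_0=u_K$ in (9). We know that $X_{u_K}=\hat x+o(1)$ and $L(u_K)<\alpha$.

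The inequality $(w+r)(v+r)\ge wv+(w+v)r$ in (3) gives

$$b\le\frac{wv}{w+v}. \tag{13}$$

Since $\dot q=1-2q/w+2(a(1+\nu^2)-q)/v$ and $w+v>2u$, it follows that

$$\dot K=\frac1{2uw}+\frac{a(1-a)(1+\nu^2)-b}{vw^2}>0. \tag{14}$$

### D.1 The Candidates

For small $\eta$, call $i\ge2$ an *$\eta$-candidate* if $\ell_{u_K}(\hat x,z_i)\ge\alpha-\eta$. Constants below do not depend on $\eta$.

Condition on everything except $z_2,\dots,z_N$, and let $Q=Q_{u_K,\hat x}$. The expected number of candidates in a set is at most $2e^{\eta D}$ times its $Q$-probability. For pairs of distinct candidates, the bound is $4e^{2\eta D}$ times the $Q\otimes Q$-probability. Gaussian concentration shows that w.h.p., for all candidates $j$ and all other candidates $i$,

$$|\zeta_j|^2=\frac{u_K}{w_K}+O(\sqrt\eta),\qquad \zeta_j\cdot h=O(\sqrt\eta)\quad\text{for }h\in\{\zeta_i,z_1,\xi,\hat x,G_u\}. \tag{15}$$

The estimate for $G_u$ is uniform on $[0,u_K]$ by equicontinuity.

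We also have $Q(\ell_{u_K}<\alpha-\eta)\le e^{-c\eta^2D}$, and $f_{u_K}(\hat x)\ge-o(1)$ by Lemma B.1. By Markov's inequality and $L(u_K)<\alpha$, the non-candidates, including $z_1$, have total weight at most $e^{-c\eta^2D}$ at $(u_K,\hat x)$ w.h.p. By Lipschitz continuity this persists, with a smaller $c$, in the box

$$\mathcal B_\eta=I_\eta\times\{|x-\hat x|\le\eta^3\},\qquad I_\eta=[u_K-\eta^7,u_K].$$

During $I_\eta$ the trajectory moves by $O(\eta^{7/2})$, so w.h.p. it stays in the box.

For a candidate $j$, take inner products of $z_j-m=\sum_{i\ne j}\omega_i(\zeta_j-\zeta_i)$ with $\zeta_j$ and with $g$. Throughout $\mathcal B_\eta$, this gives

$$c(1-\omega_j)-\epsilon_D\le|S_j|\le C(1-\omega_j),\qquad |g\cdot S_j|\le C\sqrt\eta\,(1-\omega_j)+\epsilon_D, \tag{16}$$

where $\epsilon_D=Ce^{-c\eta^2D}$. These bounds do not use $G$, so they hold on an event determined at level $u_K$. In the martingale arguments below we restrict to that event and stop on leaving the box.

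### D.2 One Candidate Takes the Lead

*Claim.* Fix $\delta\in(0,1/4)$ and let $\eta$ be small in terms of $\delta$. Then w.h.p. some weight reaches $1-\delta$ during $I_\eta$.

Let $\Phi=\sum_i\omega_i^2$. Until a weight reaches $1-\delta$, (8) and (16) show that $\Phi$ has drift

$$D\sum_i\omega_i^2\big(|S_i|^2+2g\cdot S_i\big)\ge c\delta^2D\,\Phi-CD\epsilon_D .$$

Since $0\le\Phi\le1$, the expected integral of $\Phi$ up to that time tends to zero.

Work now on the event that no weight reaches $1-\delta$. There $\int_{I_\eta}\Phi=o(1)$. As $\max_i\omega_i^2\le\Phi$, Lemma B.1 and boundedness give, along $X$,

$$\int_{I_\eta}\big(|f-F|+|\nabla f-\nabla F|\big)\,du=o(1). \tag{17}$$

The process $|X|^2$ is an absolutely continuous process plus an $o(1)$ martingale. The first part has derivative $1+2X\cdot(-X/w+g+\nabla f)$. Since $F$ is $C^1$ in $(u,|x|^2)$, the ordinary chain rule applies up to an $o(1)$ error. Combining it with (5), (7) and (17) yields, for $u\in I_\eta$,

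$$(f-F)_u(X_u)=(f-F)_{u_K}(X_{u_K})+\int_u^{u_K}\frac{(\tau(X_r)-r)_+}{2r^2(1+\tau(X_r))}\,dr+o(1).$$

The first term on the right is at least $-o(1)$. Let $u_1$ be the midpoint of $I_\eta$. Integrating over the lower half of $I_\eta$ and using (17), we get

$$\int_{u_1}^{u_K}(\tau(X_r)-r)_+\,dr=o(1). \tag{18}$$

By (5) and (17), this forces $\int_{u_1}^{u_K}|\nabla f|=o(1)$. Then (11) gives $X=\bar X+o(1)$ on $[u_1,u_K]$, so (18) also holds for $\bar X$. But $K>\alpha$ below $u_K$ by (14), so the integral for $\bar X$ has a positive limit. The event must therefore have vanishing probability, which proves the claim.

### D.3 The Lead Persists

Fix a small $\eta_0$, independent of $\delta$, and take $\eta<\eta_0$. Let $J$ be the first index whose weight reaches $1-\delta$ in $I_\eta$. It is an $\eta$-candidate, hence also an $\eta_0$-candidate. From that time on, $\Psi=\sqrt{1-\omega_J}$ has drift

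$$-D\Big[\frac{\omega_J\,g\cdot S_J}{2\Psi}+\frac{\omega_J^2|S_J|^2}{8\Psi^3}\Big].$$

Apply (16) in $\mathcal B_{\eta_0}$ while $\omega_J\ge1/2$. If $\Psi^2\ge\sqrt{\epsilon_D}$, the drift is at most $-cD\Psi$. Otherwise it is at most $CD\Psi\le CD\epsilon_D^{1/4}$. In both cases it is at most $-cD\Psi+CD\epsilon_D^{1/4}$.

By optional stopping, $\omega_J$ falls to $1/2$ during $I_{\eta_0}$ with probability at most $\sqrt{2\delta}+o(1)$. The integral of $\Psi$ up to the stopping time is $o(1)$. Put $u'=u_K-\eta_0^7$. By (10), outside an event of probability $\sqrt{2\delta}+o(1)$,

$$|X_{u'}-Y^J_{u'}|\le C\eta^7+o(1). \tag{19}$$

### D.4 No Point Catches Up

We verify the hypothesis of Lemma B.2 with $r=u_K$, for all $\eta$-candidates $j$ at once.

**Competitors other than the source.** From (9),

$$Y_u^j-\hat x=A\zeta_j+Au_KH+G_u,\qquad H=\theta\,\frac{y-\hat x}{v_K}-\frac{\hat x}{w_K},\qquad\theta=\frac{Bv_K}{Au_K}.$$

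Here $0\le\theta\le1$ because $r/(\sigma^2+r)$ is increasing. The quadratic $\ell_{u_K}(\cdot,z_j)$ has gradient $\zeta_j/u_K$ at $\hat x$ and Hessian $-I/(u_Kw_K)$. By (15),

$$\ell_{u_K}(Y^j_u,z_j)\ge\alpha+\frac A{2w_K}\Big[2-A\Big(\frac1{w_K}+u_K|H|^2\Big)-\frac\Gamma{Au_K}\Big]-O(\sqrt\eta). \tag{20}$$

To bound $H$, use $w+r\ge2\sqrt{wr}$ to get

$$\frac aw=\int_0^\infty\frac{v\,dr}{(w+r)(v+r)^2}\le\frac\pi{4\sqrt{wv}}.$$

By symmetry, $(1-a)/v$ obeys the same bound. Our hypothesis on $\nu$ gives $u(1+\nu^2)\le\frac43wv$. Evaluating at $u=u_K$ and using (13), we find, up to $o(1)$,

$$u|H|^2=u(1+\nu^2)\Big(\theta\frac{1-a}v-\frac aw\Big)^2+ub\Big(\frac\theta v+\frac1w\Big)^2\le\frac{\pi^2}{12}+\frac{\theta u}v+\frac uw .$$

Since $\pi^2/12<5/6$, the middle term in the bracket of (20) has size at most $\frac{11}6A+B\le\frac{11}6(1-\rho)$.

Now let $\chi=u/u_K$ for general $u<u_K$. Then $\rho\ge\chi^2$. Also $\Gamma\le uA$, because $\lambda_r/\lambda_u\le u/r$. So the bracket is at least

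$$2-\tfrac{11}6(1-\chi^2)-\chi\ \ge\ \tfrac1{33}.$$

Finally, $A\ge(1-\rho)/2$, which is bounded below on $[0,u']$.

Neither $Y^j$ nor the candidacy of $j$ depends on the points $z_i$ with $i\notin\{1,j\}$. The expected number of candidates is at most $2e^{\eta D}$. Markov's inequality, a union bound and the grid argument give, w.h.p. for all candidates $j$ and all $u\le u_K$,

$$\sum_{i\notin\{1,j\}}e^{D\ell_{u_K}(Y_u^j,z_i)}\le e^{(\alpha+3\eta)D}.$$

On $[0,u']$ these competitors therefore lose by an exponent of at least $A/(66w_K)-O(\sqrt\eta)$.

**The source.** The function

$$\varphi(x)=|x-z_1|^2-|x-z_j|^2=2u_K\big[\ell_{u_K}(x,z_j)-\ell_{u_K}(x,z_1)\big]$$

is affine. Up to errors $O(\sqrt\eta)$, (15) gives

$$\varphi(\hat x)\ge2u_K(\alpha-L(u_K)),\qquad \varphi(z_j)=|z_j-z_1|^2\ge\frac{u_K}{w_K},$$

$$\varphi(y)=-|z_j-z_1|^2+\frac{2a(u_K)\nu^2}{w_K},\qquad G_u\cdot\nabla\varphi=0 .$$

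We have $A>B$ for all $u<u_K$, including $u=0$, because $\sigma>0$. Hence

$$\varphi(Y_u^j)\ge2\rho u_K(\alpha-L(u_K))+(A-B)\frac{u_K}{w_K}-O(\sqrt\eta).$$

The sum of the first two terms is continuous and positive on $[0,u_K]$, so it is bounded below.

**Conclusion.** For all small $\eta$, the hypothesis of Lemma B.2 holds with a constant that depends on $\eta_0$ but not on $\eta$. By (19), $X_u\to z_J$ with probability at least $1-\sqrt{2\delta}-o(1)$. The equation $K(u_K)=\alpha$ gives $u_K/w_K>e^{-2\alpha-1}$, so $|z_J-z_1|^2\ge e^{-2\alpha-1}$ for small $\eta$. Since $\delta$ is arbitrary, the proposition follows. ∎

## E Proof of Proposition 3.4

Take $u_0=u_L$ in (9), and let $L_1(u)$ be the limit of $\ell_u(Y_u^1,z_1)$. We first prove a criterion valid for every $\gamma\ge1$.

**Lemma E.1.** *If $u_L>u_K$, $\dot L(u_L)>0$, and $L_1>\alpha$ on $(0,u_L)$, then recovery holds w.h.p.*

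*Proof.* Take $h$ small and put $u'=u_L-h$. By Proposition 3.2 and (11), $|X-\bar X|\le Ch+o(1)$ on $[u',u_L]$, so (12) applies there. In particular, $P\cdot\nabla f\ge-o(1)$.

Equation (6) holds for $\bar X$ with $\nabla f$ replaced by zero, and its drift then converges to $\dot L$. The drift of $\ell_u(X,z_1)$ is therefore at least $\dot L-Ch-o(1)\ge c$. This process starts from $\alpha+o(1)$. By (12), $\omega_1\to1$ at each $u\in[u',u_L)$. Then (10) gives $X_{u'}=Y^1_{u'}+o(1)$.

Choose $r_0$ with $\frac12\log(1+1/r_0)>\alpha+2$. Choose $u_2<\min(r_0,u')$ so that w.h.p. $|Y_u^1-z_1|^2\le r_0$ for all $u\le u_2$. Put $r=u$ for $u>u_2$ and $r=r_0$ otherwise. Then $\ell_r(Y^1_u,z_1)\ge\alpha+c$ on $(0,u']$.

The path $Y^1$ is independent of $z_2,\dots,z_N$. Markov's inequality and the grid argument give $\sum_{i\ge2}e^{D\ell_r(Y^1_u,z_i)}\le e^{(\alpha+o(1))D}$. Lemma B.2 applies. ∎

To bound $L_1$, write $Y^1=a_1z_1+a_2\nu\xi+\tilde G+o(1)$, where $a_1,a_2\in[0,1]$ and $\tilde G$ is independent Gaussian noise. Noise injected at level $r$ is multiplied by at least $(u/r)^{1+\gamma}$ by the time it reaches level $u$. Hence $\lim|\tilde G|^2\ge u/(1+2\gamma)$.

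Equation (6) holds for $Y^1$ with $\nabla f$ replaced by $P$. So $\dot L_1=\lim(\frac12|P|^2+g\cdot P)$. The three asymptotically orthogonal directions contribute as follows.

- Along $z_1$, the coefficient of $P$ is at least $1/w$ and that of $g$ is nonnegative.
- Along $\tilde G$, the coefficients are $-1/(uw)$ and $-\gamma/v$.
- Along $\xi$, they are $-a_2\nu/(uw)$ and $\gamma(1-a_2)\nu/v$.

For the last direction, either complete the square or use $a_2(1-a_2)\le1/4$. This yields

$$\dot L_1\ge\frac1{2w^2}+\frac1{2(1+2\gamma)uw^2}-\min\Big\{\frac{\gamma^2\nu^2}{2v^2},\frac{\gamma\nu^2}{4uwv}\Big\}. \tag{21}$$

For $\gamma=1$ and $\nu\le\sigma$, the right side is at least

$$\frac{1+3u}{6uw^2}-\min\Big\{\frac1{8u},\frac1{4uw}\Big\}>0 .$$

Positivity follows from the first entry when $u\le1$ and from the second when $u\ge1$. Since $L_1(u_L)=\alpha$, Lemma E.1 completes the proof. ∎

## F Proof of Theorem 3.5

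**The noiseless exponents.** Let a subscript $0$ denote (3) and (4) at $\sigma=\nu=0$, and put $\Lambda=\log(1+1/u)$. Partial fractions give

$$a_0=w(1-u\Lambda),\qquad b_0=uw(1+2u)-2u^2w^2\Lambda .$$

Substituting into (4),

$$2K_0=\Lambda+2u-2uw\Lambda+u^2\Lambda^2,\qquad 2L_0=\Lambda-2u+2uw\Lambda-uw\Lambda^2,$$

$$L_0-K_0=\frac u2\,(2-\Lambda)\big((1+2u)\Lambda-2\big).$$

The last factor is positive, since $\log(1+x)>2x/(2+x)$ for $x>0$. Thus $L_0>K_0$ exactly when $u>u_\star=1/(e^2-1)$. At that point,

$$L_0(u_\star)=K_0(u_\star)=1-u_\star=\alpha_\star .$$

Differentiation gives

$$2\dot L_0=\Big(\frac{1-a_0}u\Big)^2-\Big(\frac{a_0}w\Big)^2+b_0\Big(\frac1{u^2}-\frac1{w^2}\Big)>0,$$

because $(1-a_0)/u-a_0/w=(1+2u)\Lambda-2>0$. So $L_0$ is strictly decreasing in $u$.

**Part 1.** Using $q=n+2a-1$, we have

$$L=\frac\Lambda2-\frac n{2uw}+\frac{2a-1}{2w},\qquad 2u(L-K)=\frac uw+\frac{u^2}{w^2}(n+2a-1)-n. \tag{22}$$

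Both expressions increase with $a$ and decrease with $n$. For $\sigma>0$, (3) gives $a<a_0$ and $b>b_0$, hence $n>n_0$. Therefore $L<L_0$ and $L-K<L_0-K_0$.

Suppose that $u_L\ge u_K$. Then $L(u_L)=\alpha\ge K(u_L)$, which forces $u_L>u_\star$. It follows that $\alpha<L_0(u_L)<\alpha_\star$. So $\alpha\ge\alpha_\star$ implies $u_K>u_L$, and Proposition 3.3 settles the case $\nu^2\le1/3$.

For $\nu^2>1/3$ we use the classical strong converse argument (Wolfowitz, 1957). If $y$ had the same marginal law but were independent of the data, recovery would have probability at most $1/N$ by symmetry. Relative to that law, the true law has density $e^{D\ell_{\nu^2}(y,z_1)}$. Hence, for every $\epsilon>0$,

$$\mathbb P(\text{recovery})\le e^{-\epsilon D}+\mathbb P\big(\ell_{\nu^2}(y,z_1)>\alpha-\epsilon\big).$$

For small $\epsilon$ this tends to zero, since $\ell_{\nu^2}(y,z_1)\to\frac12\log(1+\nu^{-2})<\log2<\alpha_\star$.

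**Part 2.** If $\alpha<\alpha_\star$, the root of $L_0=\alpha$ exceeds $u_\star$. Choose $u_1$ slightly below it, so that $L_0(u_1)>\alpha$ and $K_0<\alpha$ on $[u_1,\infty)$.

As $\sigma,\nu\to0$, the functions $K,L,\dot L$ converge locally uniformly to $K_0,L_0,\dot L_0$. Also $K,L\le C/u$ for $u\ge1$, uniformly in $\sigma$ and in $\nu\le1$. For small $\sigma$ we thus have $u_K<u_1<u_L$ and $\dot L(u_L)>0$. Proposition 3.4 applies.

**Part 3.** The posterior weights are proportional to $e^{D\ell_{\sigma^2}(y,z_i)}$. The exponent of $z_1$ tends to $\frac12\log(1+\sigma^{-2})>\alpha$, while the other terms have total mean $N-1$. So the posterior mass of $z_1$ tends to one in probability. By part 1 and Markov's inequality, the conditional probability that the sampler outputs $z_1$ tends to zero. ∎

## G Proof of Theorem 4.1

In this proof, constants depend only on $\gamma$. We may assume $\sigma<1$, since otherwise the stated range is empty. From (3),

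$$1-a\le\frac v{\gamma-1},\qquad \frac u{1+2\gamma}\le b\le\min\Big\{w,\frac v{2\gamma-1}\Big\}.$$

Consider $M\sigma^2\le u\le\epsilon$, with $M$ large and $\epsilon<1$ small. There

$$\frac nu\le\frac{1+1/M}{2\gamma-1}+\frac1M+C\epsilon<\frac1w,$$

so $L>K$ by (22). Split $\dot L=\lim(g\cdot P-\frac12|P|^2)$ along $\bar X$ into three directions, as in Appendix E. In the same range this gives

$$\dot L\ge b\Big(\frac\gamma{uwv}-\frac1{2u^2w^2}\Big)-C-\frac{C\sigma^2}{u^2}\ge\frac cu-C-\frac C{Mu}>0 .$$

For $u\ge\epsilon$, both $K$ and $L$ are at most a constant $C_1$. Take $C_\gamma>\max(C_1,1+\frac12\log M)$. For $\alpha$ in the stated range,

$$K(M\sigma^2)\ge\log(1/\sigma)-\tfrac12\log M-\tfrac12>\alpha>C_1 .$$

It follows that $M\sigma^2<u_K<u_L<\epsilon$ and $\dot L(u_L)>0$.

It remains to check that $L_1>\alpha$ below $u_L$. For $u\le1$, (21) gives

$$\dot L_1\ge\frac{2c_1}u-\frac{\gamma^2\sigma^2}{2v^2},\qquad c_1=\frac1{16(1+2\gamma)}.$$

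This is at least $c_1/u$ for $u\ge M_0\sigma^2$, where $M_0=\gamma^2/(2c_1)$. So $L_1$ rises monotonically from $\alpha$ and gains at least $c_1\log(M/M_0)$ by level $M_0\sigma^2$. Afterwards it loses at most $\int_0^\infty\gamma^2\sigma^2/(2v^2)\,du=\gamma^2/2$. Choosing $M$ so that $c_1\log(M/M_0)>\gamma^2/2$, we conclude by Lemma E.1. ∎
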